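# Exact dismantling of seasonal-trend spline fields with random knots from a nearly linear number of samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when total-variation (TV) regularization with separable operators returns the true seasonal and trend components of a sampled field on the sphere. We consider pairs of splines with $k$ knots in total, drawn independently from bounded densities, with arbitrary real amplitudes. The operators are of Sobolev type, with order larger than 2 in space and in time.

We construct a fixed set of $O(k\log^8k)$ point samples from which TV interpolation recovers both components exactly, with probability tending to one. The only condition on the two penalty weights is that their ratio exceeds a fixed power of the number of samples. No separation of the knots is assumed, and the recovery is stable under noise with a constant polynomial in the number of samples and in this ratio.

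For differential operators, uniform knots and balanced signs, we prove that TV interpolation needs at least of order $k^2$ samples on every full grid of stations and dates. With an isotropic elliptic operator in place of the separable one, it needs that many on every design. The main tool is a packing theorem: with high probability, $k$ random points of a product space admit disjoint centred boxes of volume of order $1/(k\log^3k)$, provided that each box may choose its own shape.

## 1 Introduction

Imagine an agency that can pay for $n$ readings of a scalar field on the globe. It chooses where to put its stations and on which dates each of them reports. It believes that the field is a trend plus a season of known period $T$,
$$f(p,\tau)=F_0(p,\tau)+G_0(p,\tau/T),\qquad p\in\mathbb S^2,\ \tau\in\mathbb R,$$
and it wants to know each of the two terms. Guillemet [Gui22] proposed to hand the readings $\mathbf Y$ to the convex problem
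$$\min_{F,G}\ \|\mathbf Y-\Phi(F,G)\|_2^2+\lambda\big(\alpha\|\mathcal D_tF\|_{TV}+\beta\|\mathcal D_sG\|_{TV}\big).\tag{1.1}$$
Here $\Phi$ samples the sum of the two components. The operators $\mathcal D_t,\mathcal D_s$ are *separable*: each is the tensor product of a spatial and a temporal operator. Without noise, one solves
$$\min_{F,G}\ \alpha\|\mathcal D_tF\|_{TV}+\beta\|\mathcal D_sG\|_{TV}\quad\text{subject to}\quad\Phi(F,G)=\mathbf Y.\tag{1.2}$$

It is shown in [Gui22] that the extreme solutions of (1.1) are pairs of splines and that discretized solutions converge along subsequences. Fageot [Fag25] gives results of the same kind for signals that depend on time only. They leave the agency's question open. Is the computed pair the true pair, and how large must $n$ be? For splines in general, the question of perfect recovery is raised in [UFW17, Section 8].

Suppose that $F_0$ and $G_0$ are splines with $k$ knots in total, at random positions. At least $k$ samples are needed, if only to find the amplitudes. The usual theory of TV recovery asks for far more, since it requires the measurements to resolve the smallest distance between two knots. By the birthday paradox, space-time must be cut into about $k^2$ cells before no cell contains two knots.

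Separability offers a way around this count. A separable operator can be rescaled in space and in time independently. A knot can therefore be isolated by a box that is narrow in space and long in time, by one that is wide and short, or by any shape in between. One design serves all shapes of a given volume at a logarithmic cost: a few stations report very often, and many stations report rarely. The difficulty is to choose the shapes. A thin box runs past many other knots and forces them to change shape, and these changes propagate. We prove that, with high probability, this cascade ends in a valid choice.

## 2 Contributions

First, we prove a deterministic recovery theorem (Theorem 6.3) for the operators of Definition 3.1, with orders larger than 2. Suppose that the knots admit disjoint boxes of volume about $1/m$, of any shapes, and are not extremely close to a station or a date. If $\alpha/\beta$ exceeds a power of $m$, then one design of $O(m\log^5m)$ samples recovers both components. They are recovered themselves, without the additive constant discussed in [Gui22, Section 9.1].

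Secondly, we prove that $k$ independent knots with bounded densities admit such boxes with high probability once $m\ge Ck\log^3k$ (Theorem 7.1).

Thirdly, we deduce the main result (Theorem 8.1). For $n\ge Ck\log^8k$, there is a design of at most $n$ samples such that, if $\alpha/\beta$ exceeds a power of $n$,
$$\mathbb P\big[(F_0,G_0)\text{ is the unique solution of (1.2), for all amplitudes}\big]\ \ge\ 1-C\,\frac{k^2\log^{12}n}{n^2}.$$

Fourthly, we prove lower bounds for (1.2) in the case of differential operators, uniform knots and balanced signs (Theorem 9.1). Every full grid needs at least of order $k^2$ samples. So does every design if the separable operator is replaced by an isotropic elliptic one. Moreover, every design with $n\ge k$ samples fails with probability at least $ck^2/n^2$. The sample size and the failure probability of Theorem 8.1 are thus optimal up to logarithms.

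We now place these results among earlier ones. Exact recovery of signed measures through dual certificates goes back to [DG12; CF14]. It was carried over to splines observed through polynomial moments in [BDF14]. The closest results for point samples are the deconvolution theorems of [BF19; MBF20]. The guarantees of [CF14; BDF14; BF19; MBF20] rest on a minimum separation. Separation is removed in [SRR18; KR22] for positive amplitudes, under Chebyshev-type conditions on the kernel. Nearly linear counts are known for Fourier measurements, both for TV recovery from random frequencies [PKP23] and for identifiability [DKP23]. Such measurements are global, whereas ours are point values. To our knowledge, Theorem 8.1 is the first guarantee for TV recovery of signed splines with independent random knots from a nearly linear number of point samples, even for a single component.

Several of our tools are borrowed. The design is a sparse grid in the sense of [Smo63]. Section 4 combines the localization methods of [CGT82; IPX10] with the quadrature method of [MNW99]. The noise estimate follows the Bregman argument of [BO04]. The proof of the packing theorem was inspired by the blocking chains for dyadic tilings in [AHK+14] and by the counting of implication chains in random 2-SAT [CR92].

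# Part I. Theory of exact dismantling

## 3 Separable operators and their splines

Let $X\in\{\mathbb S^2,\mathbb S^1,\mathbb R\}$, with $\mathbb S^1=\mathbb R/\mathbb Z$, and let $d=\dim X$. For an even function $f$, the kernel of $f(\sqrt{-\Delta})$ is
$$\mathsf K_f(x,y)=\int_{[0,\infty)}f(\xi)\,\Pi_\xi(\operatorname{dist}(x,y))\,d\omega(\xi).$$
If $d=1$, then $\Pi_\xi(\rho)=\cos\xi\rho$. On the sphere, $\xi=\sqrt{l(l+1)}$ and $\Pi_\xi(\rho)$ is the Legendre polynomial of degree $l$ evaluated at $\cos\rho$. The Plancherel measure satisfies $\omega([0,u])\le C(1+u)^d$.

An *$h$-net* of $\mathbb S^2$ is a finite set that comes within distance $h$ of every point. An $h$-net of $\mathbb R$ or $\mathbb S^1$ is the grid $h\mathbb Z$, where $1/h$ is an even integer. We use three classical facts.

1. *Bernstein's inequality* gives, for $j\le3$,
$$|\nabla_x^j\mathsf K_f(x,y)|\le C\int|f(\xi)|(1+\xi)^j\,d\omega(\xi).\tag{3.1}$$
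2. *Finite propagation speed* [CGT82]. If $f$ is an even Schwartz function and $\hat f$ is supported in $[-\rho,\rho]$, then $\mathsf K_f(x,y)=0$ whenever $\operatorname{dist}(x,y)>\rho$.
3. *Positive quadrature* [MNW01]. There is $c_1>0$ such that, for $L\ge1$, every $(c_1/L)$-net of $\mathbb S^2$ carries nonnegative weights that integrate exactly all spherical polynomials of degree at most $L$.

▶ **Definition 3.1.** An operator $\mathrm D=\sigma(\sqrt{-\Delta})$ is *regular of order $\gamma$* if $\sigma:\mathbb R\to(0,\infty)$ is smooth and even, and extends holomorphically to a region $\{|\xi|>\xi_0,\ |\arg\xi|<\theta_0\}$ on which $c|\xi|^\gamma\le|\sigma(\xi)|\le C|\xi|^\gamma$. It is *differential* if $\sigma$ is a polynomial. Its Green's function is $\mathsf K_{1/\sigma}$. ◀

The Sobolev operators $(\kappa^2-\Delta)^{\gamma/2}$, with $\kappa>0$, and their products are regular.

We fix regular operators $\mathrm D_t,\mathrm D_s$ on $\mathbb S^2$, $\mathrm L_t$ on $\mathbb R$ and $\mathrm L_s$ on $\mathbb S^1$. **Their four orders are larger than 2**, and need not be equal. Their Green's functions $\psi^t,\psi^s,\zeta,\phi$ are bounded and continuous. We set
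$$\mathcal D_t=\mathrm D_t\otimes\mathrm L_t\ \text{ on }\ \Omega_t=\mathbb S^2\times\mathbb R,\qquad\mathcal D_s=\mathrm D_s\otimes\mathrm L_s\ \text{ on }\ \Omega_s=\mathbb S^2\times\mathbb S^1.$$
The search space consists of the pairs $(F,G)$ for which $\mu_t=\mathcal D_tF$ and $\mu_s=\mathcal D_sG$ are finite real measures. We call $(F,G)$ a *spline pair* if both measures have finite support. The points of the supports are the *knots*, and their masses are the *amplitudes*.

The unit of time is chosen so that the trend knots lie in $\mathbb S^2\times[0,1]$. The period $T\in(0,1]$ is arbitrary. Constants $c,C>0$ may change from line to line. They depend on the four operators, and never on $T$.

A *design* is a finite set $\mathcal Z$ of pairs $(p,\tau)\in\mathbb S^2\times\mathbb R$. We call $p$ a station, $\tau$ a date, and $\tau/T\in\mathbb S^1$ its phase. A design that is not a product is a grid with missing entries, as allowed in [Gui22, Remark 6.8]. The sampling operator is $\Phi(F,G)_{p,\tau}=F(p,\tau)+G(p,\tau/T)$. For $v\in\mathbb R^{\mathcal Z}$, put
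$$\Phi_t^*v(x,y)=\sum v_{p,\tau}\,\psi^t(x,p)\,\zeta(y,\tau),\qquad\Phi_s^*v(x,y)=\sum v_{p,\tau}\,\psi^s(x,p)\,\phi(y,\tau/T).$$
Then
$$\langle v,\Phi(F,G)\rangle=\int\Phi_t^*v\,d\mu_t+\int\Phi_s^*v\,d\mu_s.\tag{3.2}$$

## 4 A warm-up: splines with a single peak

In this section, $\mathrm D=\sigma(\sqrt{-\Delta})$ is one of the four operators, $\gamma>2$ is its order and $\psi$ is its Green's function. We write
$$W(u)=\exp(-c\,u^{3/4}),$$
where $c$ may decrease from line to line.

Fix an even cutoff $\chi$ that is nonincreasing on $[0,\infty)$, equals $1$ on $[-1,1]$, vanishes outside $[-2,2]$, and satisfies the Gevrey bounds $|\chi^{(i)}|\le C^{i+1}(i!)^{4/3}$. Then $\chi_1(\xi)=\chi(\xi/2)-\chi(\xi)$ is nonnegative and supported in $1\le|\xi|\le4$.

▶ **Lemma 4.1.** There is $Q_0\ge1$ such that, for $Q\ge Q_0$, $\iota\in\{-1,0,1\}$ and $j\le3$,
$$|\nabla^j_x\mathsf K_{\chi_1(\cdot/Q)\sigma^\iota}(x,y)|\le CQ^{d+j+\iota\gamma}\,W(Q\operatorname{dist}(x,y)).$$
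◀

**Proof of Lemma 4.1.** Let $g(u)=\chi_1(u)(\sigma(Qu)/Q^\gamma)^\iota$. By Cauchy's estimates, $g$ satisfies the same type of Gevrey bounds as $\chi$, uniformly in $Q\ge Q_0$. Integrating by parts, and optimizing the number of integrations, gives $|\hat g^{(i)}(s)|\le CW(|s|)$ for $i\le6$.

Put $u_0=Q\operatorname{dist}(x,y)$. If $u_0<1$, the claim follows from (3.1). Otherwise define $g_1$ by $\hat g_1(s)=\hat g(s)(1-\chi(4s/u_0))$. By finite propagation speed, the kernels of $g(\cdot/Q)$ and $g_1(\cdot/Q)$ agree near $(x,y)$. The bounds on $\hat g$ give $|g_1(u)|\le C(1+|u|)^{-6}W(u_0)$. As $d+j<6$, we conclude by applying (3.1) to $g_1(\cdot/Q)$. ■

For $R\ge Q_0$, the high-frequency part of $\psi$ is
$$\psi^{>R}=\mathsf K_{(1-\chi(\cdot/R))/\sigma}=\sum_{i\ge0}\mathsf K_{\chi_1(\cdot/(2^iR))/\sigma}.$$
Let $\rho=\operatorname{dist}(x,p)$ and $j\le2$. We sum Lemma 4.1 over $i$, using $\gamma>d$ and absorbing the factor $(2^iR\rho)^j$ into $W$. This gives the first of the bounds
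$$|\nabla_x^j\psi^{>R}(x,p)|\le CR^{d-\gamma}\rho^{-j}W(R\rho),\qquad|\nabla_x^j\psi(x,p)|\le C(1+\rho^{-j}).\tag{4.1}$$
The second follows by taking $R=Q_0$.

The *jet* of a function at a point consists of its value and its gradient, written in a fixed orthonormal frame.

▶ **Lemma 4.2.** There are $Q_0\ge1$ and $\vartheta\in(0,1)$ with the following property. Let $Q\ge Q_0$, let $P$ be an $h$-net of $X$ with $h\le\vartheta/Q$, and let $x_0\in X$. Then there are functions $B_i=\sum_{p\in P}v_{i,p}\psi(\cdot,p)$, $0\le i\le d$, such that, with $\rho=\operatorname{dist}(x,x_0)$:

1. The jets of $B_0,\dots,B_d$ at $x_0$ form the canonical basis of $\mathbb R^{1+d}$.
2. $|B_0(x)|\le1-c\min(1,Q\rho)^2$.
3. $|\nabla^jB_i(x)|\le C\operatorname{dist}(x,P)^{-j}\,W(Q\rho)$ for $j\le2$.
4. $\sum_{\operatorname{dist}(p,x_0)\ge u}|v_{i,p}|\le CQ^\gamma W(Qu)$ for $u\ge0$.

◀

**Proof of Lemma 4.2.**

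**Step I: a band-limited peak.** Let
$$b_0=\mathsf K_{\chi_1(\cdot/Q)}(\cdot,x_0)\big/\mathsf K_{\chi_1(\cdot/Q)}(x_0,x_0).$$
The denominator is of order $Q^d$. At $x_0$, the function $b_0$ has value $1$ and gradient $0$. By isotropy, its Hessian there is $d^{-1}\Delta b_0(x_0)\,\mathrm{Id}=-c_QQ^2\,\mathrm{Id}$, with $1/2\le c_Q\le16$. We claim that
$$|b_0(x)|\le1-c\min(1,Q\rho)^2.\tag{4.2}$$
For small $Q\rho$, this follows from Taylor's formula and Lemma 4.1 with $j=3$. For large $Q\rho$, it follows from Lemma 4.1 with $j=0$. There remains a compact range of $u=Q\rho$ inside $(0,\infty)$. On this range, as $Q\to\infty$, $b_0$ converges uniformly to
$$\int_0^\infty\chi_1(s)\,\mathsf j(su)\,s^{d-1}ds\Big/\int_0^\infty\chi_1(s)\,s^{d-1}ds.$$
Here $\mathsf j=\cos$ if $d=1$. If $d=2$, then $\mathsf j$ is the Bessel function of order zero, by the Mehler–Heine formula. The limit has modulus smaller than $1$, so (4.2) holds once $Q_0$ is large.

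For $1\le i\le d$, let $V_i$ generate the unit-speed rotation or translation that moves $x_0$ along the $i$th frame vector. Put $b_i=-(c_QQ)^{-1}V_ib_0$. The *scaled jets* $(b_i(x_0),Q^{-1}\nabla b_i(x_0))$, $0\le i\le d$, form the canonical basis. Since $V_i$ commutes with $\Delta$, every $b_i$ has spectrum in $[Q,4Q]$, and Lemma 4.1 gives
$$|\nabla^jb_i|\le CQ^jW(Q\rho)\quad(j\le2),\qquad|\mathrm Db_i|\le CQ^\gamma W(Q\rho).\tag{4.3}$$

**Step II: a quadrature that avoids $x_0$.** Let $R=c_0/h$, with $c_0=\min(1,c_1/9)$. We find weights $w_p\ge0$ on $P$ with three properties:

- They vanish when $\operatorname{dist}(p,x_0)<h/2$.
- They integrate exactly the functions of degree, or angular frequency, at most $3R$. On $\mathbb R$ we only consider Schwartz functions.
- They give mass at most $CR^{-d}$ to each ball of radius $1/R$.

If $d=1$, give weight $2h$ to every second node, omitting a node nearest to $x_0$. Exactness is Poisson's summation formula.

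On the sphere, deleting the forbidden nodes leaves a $3h$-net, to which positive quadrature applies. For the mass bound, let $Z$ be the reproducing kernel of the polynomials of degree at most $R/2$, centred at the centre of the ball. We have $\sum w_pZ(p)^2=\int Z^2=\max Z\ge cR^2$. By Bernstein's inequality, $Z\ge\frac12\max Z$ on the ball. Its mass is therefore at most $4/\max Z$.

**Step III: discretization.** Put $\theta=Q/R\le\vartheta/c_0$, and take $\vartheta$ so small that $\theta\le1/4$. Define
$$\tilde b_i=\sum_pw_p\,\mathrm Db_i(p)\,\psi(\cdot,p).$$
Since $b_i$ has spectrum in $[0,R]$, we have $b_i(x)=\int(\psi-\psi^{>R})(x,p)\,\mathrm Db_i(p)\,dp$. The quadrature computes this integral exactly. Hence
$$\mathcal E_i:=\tilde b_i-b_i=\sum_pw_p\,\mathrm Db_i(p)\,\psi^{>R}(\cdot,p).$$
The mass bound gives $\sum_pw_pR^dW(R\operatorname{dist}(x,p))\le C$. Also,
$$(Q\rho)^{3/4}\le(Q\operatorname{dist}(p,x_0))^{3/4}+(R\operatorname{dist}(x,p))^{3/4}.$$
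With (4.1) and (4.3), we obtain
$$|\nabla^j\mathcal E_i(x)|\le C\theta^\gamma\operatorname{dist}(x,\operatorname{supp}w)^{-j}\,W(Q\rho),\qquad j\le2.\tag{4.4}$$

**Step IV: correction of the jets.** By (4.4), $\mathcal E_i(x_0)=O(\theta^\gamma)$ and $Q^{-1}\nabla\mathcal E_i(x_0)=O(\theta^{\gamma-1})$. For small $\vartheta$, there are thus combinations $B_i$ of the $\tilde b_0,\dots,\tilde b_d$, with bounded coefficients, that satisfy item 1. Item 3 follows from (4.3), (4.4) and $\operatorname{dist}(x,P)\le1/Q$. Item 4 follows from (4.3) and the mass bound.

For item 2, write $B_0=\tilde b_0+\sum_{i=0}^du_i\tilde b_i$. All $u_i$ are $O(\theta^{\gamma-1})$, and the equation $B_0(x_0)=1$ gives $u_0=O(\theta^\gamma)$. Let $s=\min(1,Q\rho)$.

If $\rho\ge h/4$, then $s\ge c\theta$. Since $|b_i|\le Cs$ for $i\ge1$,
$$|B_0-b_0|\le C(\theta^\gamma+\theta^{\gamma-1}s)\le C\theta^{\gamma-2}s^2.$$
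On the ball $\rho<h/4$, the Hessian of $B_0-b_0$ is bounded by $C(\theta^{\gamma-1}Q^2+\theta^\gamma h^{-2})\le C\theta^{\gamma-2}Q^2$. Its jet at $x_0$ vanishes, so the bound $C\theta^{\gamma-2}s^2$ holds there too. As $\gamma>2$, item 2 follows from (4.2) when $\vartheta$ is small. ■

## 5 The sampling design

We fix $Q_0$ and $\vartheta$ that suit the four operators. The design depends on a large integer $J$. We put
$$m=2^J,\qquad\Lambda=AJ^{4/3},$$
where the constant $A\ge1$ is chosen in Lemma 6.2. Each *level* $\ell\in\{0,\dots,J\}$ has a spatial radius, a temporal radius and a shift:
$$\delta_\ell=2^{(\ell-J)/2},\qquad r_\ell=\frac{2^{-\ell}}{100},\qquad T_\ell=T\Big\lceil\frac{3r_\ell}T\Big\rceil.$$
The volume $\delta_\ell^2r_\ell=1/(100m)$ is the same at all levels. The shift is a whole number of periods, and
$$T_\ell\ge3r_\ell,\qquad\text{with }T_\ell=T\ \text{ or }\ T_\ell<6r_\ell.\tag{5.1}$$

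▶ **Definition 5.1.** Let $P_\ell$ be any $(\vartheta\delta_\ell/\Lambda)$-net of $\mathbb S^2$ with at most $C(\Lambda/\delta_\ell)^2$ points. Let $M_\ell$ be the least even integer with $M_\ell\ge\Lambda/(\vartheta r_\ell)$. We define
$$\Theta_\ell=\Big(\big(M_\ell^{-1}\mathbb Z+\{0,\pm T_\ell\}\big)\cap\big[-T-\tfrac1{10},\,1+T+\tfrac1{10}\big]\Big)\cup\big\{Tj/M_\ell:\ 0\le j<M_\ell\big\},$$
$$\mathcal Z_J=\bigcup_{\ell=0}^JP_\ell\times\Theta_\ell.$$
◀

Each level has at most $C\Lambda^3m$ samples. Once $A$ is fixed, we therefore have
$$|P_\ell\times\Theta_\ell|\le CmJ^4,\qquad|\mathcal Z_J|\le C_1mJ^5.\tag{5.2}$$

▶ **Definition 5.2.** The *core* of level $\ell$ at $z=(x,y)$ is the product of the closed cap of radius $\delta_\ell$ around $x$ with $[y-r_\ell,y+r_\ell]$. In $\Omega_s$, the *box* of level $\ell$ is the core. In $\Omega_t$, it is the union of the core and its two time translates by $\pm T_\ell$.

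A set of at most $m$ knots, in $\mathbb S^2\times[0,1]\subset\Omega_t$ or in $\Omega_s$, is *$J$-resolved* if:

1. The knots can be given levels for which their boxes are pairwise disjoint.
2. For each knot $(x,y)$, the point $x$ is at distance at least $2m^{-5}$ from the stations of $\mathcal Z_J$. The point $y$ is at distance at least $2m^{-5}$ from its dates (trend case) or from its phases (seasonal case).

◀

The two translates will make the trend invisible to the season. Condition 2 keeps the knots away from the points where the Green's functions are not smooth.

## 6 The recovery theorem

We fix a $J$-resolved set of knots in each of the two domains, together with their levels. The symbol $\bullet$ stands for $t$ or $s$.

The letter $E$ denotes an exponent that may increase from line to line. It depends on the operators, **but not on $A$**. We take $J\ge J_0$, with $J_0$ chosen after $A$, so that $Q_0\le\Lambda\le m$ and constants can be absorbed into $m^E$. We put
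$$\varepsilon=W(\Lambda)=m^{-cA^{3/4}}.$$

In each domain, let $\mathcal N$ be the set of points within distance $m^{-5}$ of a knot. For a set $O$, we define
$$\|f\|_O=\sup_O|f|+\sup_{O\cap\mathcal N}\big(|\nabla f|+|\nabla^2f|\big).$$
By (4.1) and condition 2,
$$\|\Phi_\bullet^*v\|_{\Omega_\bullet}\le m^E\|v\|_1\qquad\text{for }v\in\mathbb R^{\mathcal Z_J}.\tag{6.1}$$
In $\Omega_t$, the same bound holds for summable arrays on $P_\ell\times(M_\ell^{-1}\mathbb Z+\{0,\pm T_\ell\})$. Indeed, the additional dates are at distance at least $1/10$ from $[0,1]$.

Suppose that $f$ has zero jet at a knot $z$, and that $O$ contains the ball of radius $m^{-5}$ around $z$. Taylor's formula inside this ball, and the trivial bound outside it, give
$$|f|\le m^{10}\|f\|_O\min(1,\operatorname{dist}(\cdot,z))^2\quad\text{on }O.\tag{6.2}$$

### 6.1 Local building blocks

▶ **Lemma 6.1.** For each knot $z\in\Omega_\bullet$ of level $\ell$, there are vectors $v_{z,0},\dots,v_{z,3}$ supported on $P_\ell\times\Theta_\ell$, with $\|v_{z,i}\|_1\le m^E$, such that the functions $H_{z,i}=\Phi_\bullet^*v_{z,i}$ satisfy:

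1. $\|H_{z,i}\|_{\Omega_\bullet\setminus\mathrm{box}(z)}\le m^E\varepsilon$.
2. $|H_{z,0}|\le\frac12+m^E\varepsilon$ on $\mathrm{box}(z)\setminus\mathrm{core}(z)$.
3. $\|H_{z,i}-H_{z,i}^\circ\|_{\mathrm{core}(z)}\le m^E\varepsilon$, for functions $H^\circ_{z,i}$ whose jets at $z$ form the canonical basis of $\mathbb R^4$, and such that $|H^\circ_{z,0}|\le1-c\min(1,\operatorname{dist}(\cdot,z))^2$.
4. If $z$ is a trend knot, then $\Phi_s^*v_{z,i}=0$.

◀

**Proof of Lemma 6.1.** Write $z=(x,y)$. Apply Lemma 4.2 at $x$, with $Q=\Lambda/\delta_\ell$ and the net $P_\ell$, to get $B_0,B_1,B_2$. Apply it at $y$, with $Q=\Lambda/r_\ell$ and $h=1/M_\ell$, to get $B_0',B_1'$. Let the $H_{z,i}^\circ$ be
$$B_0\otimes B_0',\qquad B_1\otimes B_0',\qquad B_2\otimes B_0',\qquad B_0\otimes B_1'.$$
They have the jets and the bound required in item 3. Both frequencies are at most $100m^2$, so their coefficient arrays have $\ell^1$ norm at most $m^E$.

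By item 3 of Lemma 4.2, each factor is bounded by $m^E$ everywhere, and by $m^E\varepsilon$ outside its cap or interval. By condition 2, the same bounds hold for its first two derivatives at the points of $\mathcal N$.

For a seasonal knot, place the coefficient of the node $(p,j/M_\ell)$ on the sample $(p,Tj/M_\ell)$. Then $H_{z,i}=H^\circ_{z,i}$, and the claims follow.

For a trend knot, discard the nodes $(p,\tau)$ with $|\tau-y|>r_\ell$. Place each remaining coefficient on $(p,\tau)$, and place $-\frac12$ times this coefficient on each of $(p,\tau\pm T_\ell)$. These dates belong to $\Theta_\ell$ by (5.1). The three dates have the same phase, which proves item 4.

Had no node been discarded, the product $B\otimes B'$ would have been replaced by
$$B\otimes\Big(B'-\tfrac12B'(\cdot-T_\ell)-\tfrac12B'(\cdot+T_\ell)\Big).$$
The bounds on $B'$ also hold for its two translates, with translated intervals. The three intervals are disjoint by (5.1), and $|B_0|,|B_0'|\le1$. Hence this function satisfies items 1 to 3. The discarded coefficients have $\ell^1$ norm at most $m^E\varepsilon$, by item 4 of Lemma 4.2. By (6.1), discarding them changes the function by at most $m^E\varepsilon$ in the norm $\|\cdot\|_{\Omega_t}$. ■

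### 6.2 The dual certificate

In each domain, let $\varrho$ be the minimum of $1$ and the distance to the knots.

▶ **Lemma 6.2.** The constants $A$, $J_0$ and $E$ can be chosen, depending only on the operators, so that the following holds for $J\ge J_0$ and $\alpha/\beta\ge m^E$. All vectors below are combinations of the $v_{z,i}$.

1. Any jets bounded by $1$, prescribed at the knots of both domains, are attained by $(\Phi_t^*v,\Phi_s^*v)$ for some $v$ with $\|v\|_1\le m^E$.
2. For any signs $\mathsf s_z\in\{\pm1\}$, there is $v$ with $\|v\|_1\le\alpha m^E$ such that $\eta_t=\Phi_t^*v/\alpha$ and $\eta_s=\Phi_s^*v/\beta$ satisfy
$$\eta_\bullet(z)=\mathsf s_z\ \text{ at each knot},\qquad|\eta_\bullet|\le1-c\varrho^2\ \text{ on }\Omega_\bullet.\tag{6.3}$$

◀

**Proof of Lemma 6.2.**

**Step I: interpolation of jets.** In one domain, form the square matrix of the jets of all $H_{z,i}$ at all knots. It has at most $4m$ columns. The boxes are disjoint, so by Lemma 6.1 it differs from the identity by at most $m^E\varepsilon$ in each entry. For large $A$, its inverse has norm at most $2$ on $\ell^\infty$.

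For item 1, first match the seasonal jets with seasonal vectors. By (6.1), this creates trend jets of size at most $m^E$. Then correct the trend jets with trend vectors. By item 4 of Lemma 6.1, this does not alter the seasonal function.

**Step II: a certificate in one domain.** Let $f=\Phi_\bullet^*v'$ be given, with $v'\in\mathbb R^{\mathcal Z_J}$ and $\|f\|_{\Omega_\bullet}\le\varepsilon'$. By Step I, there are numbers $|u_{z,i}|\le m^E(\varepsilon+\varepsilon')$ such that
$$\eta=f+\sum_z\mathsf s_zH_{z,0}+\sum_{z,i}u_{z,i}H_{z,i}$$
has jet $(\mathsf s_z,0)$ at every knot $z$.

Each point lies in at most one box. Outside the cores, we thus have $|\eta|\le\frac12+m^E(\varepsilon+\varepsilon')$.

On the core of $z$, the function $\eta-\mathsf s_zH^\circ_{z,0}$ has norm at most $m^E(\varepsilon+\varepsilon')$, and its jet at $z$ vanishes. By (6.2),
$$|\eta|\le1-\big(c-m^E(\varepsilon+\varepsilon')\big)\min(1,\operatorname{dist}(\cdot,z))^2\quad\text{on this core}.$$
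Hence there is an exponent $E_1$, independent of $A$, such that $\eta$ satisfies (6.3) whenever $\varepsilon,\varepsilon'\le m^{-E_1}$. We now fix $A$ so large that Step I applies and $\varepsilon\le m^{-E_1}$.

**Step III: the two domains together.** Step II in $\Omega_s$, with $f=0$, gives $\eta_s=\Phi_s^*v^s$ with $\|v^s\|_1\le m^E$.

In $\Omega_t$, take $f=(\beta/\alpha)\Phi_t^*v^s$. By (6.1), its norm is at most $m^{-E_1}$ once $\alpha/\beta$ exceeds a suitable power of $m$. Step II then gives $\eta_t=f+\Phi_t^*v^t$, with $\|v^t\|_1\le m^E$ and $\Phi_s^*v^t=0$. The vector $v=\alpha v^t+\beta v^s$ satisfies $\Phi_t^*v=\alpha\eta_t$ and $\Phi_s^*v=\beta\eta_s$. ■

### 6.3 Exact and stable recovery

▶ **Theorem 6.3.** There are constants $J_0$ and $E$, depending only on the operators, with the following property. Assume that:

1. The four operators are regular of orders larger than $2$, and $T\in(0,1]$.
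2. $J\ge J_0$, $m=2^J$, $\beta>0$ and $\alpha/\beta\ge m^E$.
3. $(F_0,G_0)$ is a spline pair whose two sets of knots are $J$-resolved.
4. The design contains $P_\ell\times\Theta_\ell$ for each level $\ell$ given to a knot. This holds in particular for $\mathcal Z_J$.

Then $(F_0,G_0)$ is the unique solution of (1.2) with $\mathbf Y=\Phi(F_0,G_0)$. If $\mathbf Y=\Phi(F_0,G_0)+e$ and $\lambda>0$, every solution $(F,G)$ of (1.1) satisfies
$$\|F-F_0\|_{L^1(\Omega_t)}+\|G-G_0\|_{L^1(\Omega_s)}\le m^E\,\frac{(\|e\|_2+\lambda\alpha)^2}{\lambda\beta}.\tag{6.4}$$
◀

For $\lambda=\|e\|_2/\alpha$, the bound (6.4) is linear in the noise.

**Proof of Theorem 6.3.** We identify a pair with its measure $\mu=(\mu_t,\mu_s)$ on the disjoint union of the two domains, and write $\|\mu\|_{\alpha,\beta}$ for its penalty. Let $\mu^0$ be the true measure. Take $v$ from item 2 of Lemma 6.2, with the signs of the amplitudes, and extend it by zero to the whole design. For any $\mu$, put $\nu=\mu-\mu^0$. Since $\varrho$ vanishes at the knots, (3.2) and (6.3) give
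$$\|\mu\|_{\alpha,\beta}-\|\mu^0\|_{\alpha,\beta}\ge\langle v,\Phi\nu\rangle+c\beta\int\varrho^2\,d|\nu|.\tag{6.5}$$

**Step I: no noise.** If $\Phi\nu=0$ and $\|\mu\|_{\alpha,\beta}\le\|\mu^0\|_{\alpha,\beta}$, then (6.5) shows that $\nu$ is carried by the knots. By item 1 of Lemma 6.2 and (3.2), $\nu$ annihilates functions with arbitrary values at the knots. Hence $\nu=0$.

**Step II: noise.** Let $\mu$ solve (1.1), and put $e'=e-\lambda v/2$. Compare the objective at $\mu$ and at $\mu^0$, use (6.5), and complete the square. This yields
$$\|\Phi\nu-e'\|_2^2+c\lambda\beta\int\varrho^2\,d|\nu|\le\|e'\|_2^2.\tag{6.6}$$
Let $g$ be the sign of $F-F_0$ on $\Omega_t$ and of $G-G_0$ on $\Omega_s$. Put $f=\mathcal D_\bullet^{-1}g$ on each domain. By Fubini's theorem, the left side of (6.4) equals $\int f\,d\nu$.

Each Green's function is the sum of a smooth, rapidly decreasing low-frequency kernel and of the dyadic pieces of Lemma 4.1. The derivatives of order at most $2$ of the $i$th piece have $L^1$ norm at most $C2^{i(2-\gamma)}$. These bounds are summable, so $\|f\|_{C^2}\le C$.

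Item 1 of Lemma 6.2 gives $v'$, with $\|v'\|_1\le m^E$, such that $\Phi_\bullet^*v'$ has the same jets as $f$ at all knots. By (6.1) and (6.2), $|f-\Phi_\bullet^*v'|\le m^E\varrho^2$. With (6.6),
$$\int f\,d\nu\le m^E\Big(\|\Phi\nu\|_2+\int\varrho^2d|\nu|\Big)\le m^E\Big(\|e'\|_2+\frac{\|e'\|_2^2}{\lambda\beta}\Big).$$
Finally, $\|e'\|_2\le m^E(\|e\|_2+\lambda\alpha)$ and $\lambda\beta\le\|e\|_2+\lambda\alpha$. This proves (6.4). ■

# Part II. Application to random fields

## 7 Boxes around random points

It remains to choose the levels. We do so in an abstract setting, where two functions $a$ and $b$ measure closeness in the two factors. They need not satisfy a triangle inequality.

▶ **Theorem 7.1.** Let $K\ge1$, let $J\ge1$ be an integer and let $m=2^J$. Assume that:

1. $(X,\pi_X)$ and $(Y,\pi_Y)$ are probability spaces, and $a:X^2\to[0,\infty)$ and $b:Y^2\to[0,\infty)$ are symmetric and measurable.
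2. For all $x$, $y$ and $u>0$, we have $\pi_X\{a(x,\cdot)\le u\}\le Ku$ and $\pi_Y\{b(y,\cdot)\le u\}\le Ku$.
3. The points $(x_i,y_i)$, $1\le i\le k$, are independent, with densities at most $K$ with respect to $\pi_X\otimes\pi_Y$.
4. $m\ge C_KkJ^3$, where $C_K$ is a large constant depending only on $K$.

Then, with probability at least $1-C_K(kJ/m)^2$, there are levels $\ell_i\in\{0,\dots,J\}$ such that, for all $i\ne j$,
$$a(x_i,x_j)>2^{\max(\ell_i,\ell_j)-J}\qquad\text{or}\qquad b(y_i,y_j)>2^{-\min(\ell_i,\ell_j)}.\tag{7.1}$$
◀

**Proof of Theorem 7.1.** For a pair $e=\{i,j\}$, write $a_e=a(x_i,x_j)$ and $b_e=b(y_i,y_j)$. Almost surely, all $b_e$ are positive. Let $s(e)$ be the least integer $s\ge0$ with $b_e>2^{-s}$.

**Step I: the cascade.** Start with all levels equal to $0$. As long as all levels are at most $J$ and some pair $e$ violates (7.1), *treat* such a pair: raise to $s(e)$ each of its two levels that is smaller than $s(e)$. Levels never decrease, so a treated pair satisfies (7.1) from then on. The process therefore stops. It succeeds unless the last treated pair has $s(e)>J$. Suppose that this happens.

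The *driver* of a treated pair is an endpoint with the larger level just before the treatment. If this level is positive, it was set by an earlier treated pair that contains the driver. We call that pair the predecessor.

Following predecessors back from the last pair gives a chain $e_1,\dots,e_L$ in which consecutive pairs intersect. Put $s_0=0$ and $s_r=s(e_r)$. The driver of $e_r$ has level $s_{r-1}\le J$, and $s_L>J$. Since $e_r$ violated (7.1), we have $a_{e_r}\le2^{s_{r-1}-J}$. Thus, for each threshold $q\in\{0,\dots,J\}$,
$$s_{r-1}\le q\ \Longrightarrow\ a_{e_r}\le2^{q-J},\qquad\qquad s_r>q\ \Longrightarrow\ b_{e_r}\le2^{-q}.\tag{7.2}$$
If $s_r<s_{r-1}$, then $1<r<L$, and the treatment of $e_r$ leaves the level of its driver unchanged. The driver of $e_{r+1}$ is then the other endpoint of $e_r$. Hence
$$s_r<s_{r-1}\ \Longrightarrow\ e_r\subset e_{r-1}\cup e_{r+1}.\tag{7.3}$$

**Step II: a counting inequality.** The chain may visit a point several times, so the events in (7.2) cannot be treated as independent. We extract two trees from it.

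Fix $L'\le L$, and let $S=e_1\cup\dots\cup e_{L'}$ have $p$ points. Let $N_a(q)$ and $N_b(q)$ be the numbers of connected components of the graphs on $S$ with edge sets $\{e:a_e\le2^{q-J}\}$ and $\{e:b_e\le2^{-q}\}$. We claim that
$$N_a(q)+N_b(q)\le\begin{cases}p&\text{if }L'=L,\\p+1&\text{in all cases.}\end{cases}\tag{7.4}$$

Form the bipartite multigraph $\Gamma$ whose vertices are these $N_a(q)+N_b(q)$ components. Each point of $S$ is an edge of $\Gamma$, joining the two components that contain it. So $\Gamma$ has $p$ edges and no isolated vertex.

Call $r$ an *ascent* if $s_{r-1}\le q<s_r$, and a *descent* if $s_{r-1}>q\ge s_r$. By (7.2), if $r$ is not a descent, the two points of $e_r$ are adjacent edges of $\Gamma$. If $r$ is an ascent, they are parallel edges, and so form a cycle.

Deleting the descents splits $\{1,\dots,L'\}$ into runs of consecutive indices. The points involved in one run lie in a single component of $\Gamma$. Every run starts with $s_{r-1}\le q$. A run that is followed by a descent, or that ends at $L$, finishes with $s_r>q$. Such a run contains an ascent, so its component contains a cycle.

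Two descents are never consecutive. By (7.3), every point of $S$ is therefore involved in a run, except possibly one point of $e_{L'}$ when $L'$ is a descent. There are three cases.

- If $L'$ is a descent, every run yields a cycle. Only the component of the exceptional point can be a tree.
- If $L'<L$ is not a descent, only the component of the last run can be a tree.
- If $L'=L$, no component is a tree.

A component with a cycle has no more vertices than edges, and a tree has one more. This proves (7.4).

Now give each pair two weights in $\{0,\dots,J+1\}$:
$$A_e=\#\{q:\ a_e\le2^{q-J}\},\qquad B_e=\#\{q:\ b_e\le2^{-q}\}.$$
The graphs defined by $a$ are nested. Choose nested spanning forests of them, and complete the largest to a tree on $S$. This tree has total $A$-weight $\sum_q(p-N_a(q))$. In the same way, we get a tree of total $B$-weight $\sum_q(p-N_b(q))$. By (7.4), the sum $\Sigma$ of the two totals satisfies
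$$\Sigma\ge Jp\ \text{ if }L'=L,\qquad\Sigma\ge J(p-1)\ \text{ in all cases}.\tag{7.5}$$

**Step III: a union bound.** Prescribe a set of $p$ indices, two trees on it, and the weights of their edges, with sum $\Sigma$. If $A_e=w\ge1$, then $a_e\le2^{1-w}$, and likewise for $B_e$. Under the product measure, an edge of prescribed weight $w\ge0$ thus has conditional probability at most $2K2^{-w}$, given one endpoint. Under that measure the $x$'s and the $y$'s are independent, and we may integrate out the leaves of each tree one at a time. By assumption 3, the prescribed event has probability at most
$$K^p(2K)^{2p-2}2^{-\Sigma}.$$
There are at most $(\mathrm ek/p)^p$ sets, $p^{2p-4}$ pairs of trees by Cayley's formula, and $(3J)^{2p-2}$ choices of weights. Put $\upsilon=36\,\mathrm eK^3J^2k/m$. The probability that some structure on $p$ points occurs with $\Sigma\ge Jp$ is at most
$$J^{-2}p^{-4}(p\upsilon)^p.\tag{7.6}$$
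With $\Sigma\ge J(p-1)$, it is at most $m$ times this quantity. By assumption 4, $3J\upsilon\le1/2$.

If the whole chain has at most $3J$ points, we use (7.5) with $L'=L$. This case has probability at most
$$\sum_{p=2}^{3J}J^{-2}p^{-4}(p\upsilon)^2\,2^{2-p}\le J^{-2}\upsilon^2.$$
Otherwise, some initial part of the chain has exactly $3J$ points, because each pair after the first adds at most one point. By (7.5) and (7.6), this case has probability at most $m2^{-3J}=m^{-2}$. The sum of the two bounds is at most $C_K(kJ/m)^2$. ■

## 8 Recovery of random fields

We can now state the main result. In this section, $C$ may also depend on the density bound $K$.

▶ **Theorem 8.1.** There are constants $C$ and $E$ with the following property. Assume that:

1. The four operators are regular of orders larger than $2$, and $T\in(0,1]$.
2. The knots of $F_0$ and $G_0$, at most $k\ge2$ in total, are independent random points of $\mathbb S^2\times[0,1]$ and $\mathbb S^2\times\mathbb S^1$ respectively. Their densities with respect to the uniform laws are at most $K$.
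3. $n\ge Ck(\log k)^8$.
4. $\beta>0$ and $\alpha/\beta\ge n^E$.

Then there is a design of at most $n$ samples, depending only on $n$, $T$ and the operators, such that with probability at least
$$1-C\,\frac{k^2(\log n)^{12}}{n^2}$$
the following holds simultaneously for all real amplitudes. The pair $(F_0,G_0)$ is the unique solution of (1.2) with $\mathbf Y=\Phi(F_0,G_0)$. With noise $e$ and any $\lambda>0$, every solution of (1.1) satisfies (6.4) with $n$ in place of $m$. ◀

**Proof of Theorem 8.1.** Let $J$ be the largest integer with $C_12^JJ^5\le n$, where $C_1\ge1$ comes from (5.2). We use the design $\mathcal Z_J$. Then $J$ is of order $\log n$, and $m\le n$ is of order $n/(\log n)^5$. If $C$ is large in assumption 3, we have $J\ge J_0$, $k\le m$, and assumption 4 of Theorem 7.1. By Theorem 6.3, it suffices to show that each set of knots is $J$-resolved with probability at least $1-C(kJ/m)^2$.

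On the sphere, take $a(x,x')=\operatorname{dist}(x,x')^2/4$. In time, take
$$b(y,y')=7\operatorname{dist}(y,y')\ \text{ for the season},\qquad b(y,y')=7\min_{j\in\mathbb Z,\,|j|\le2}|y-y'-jT|\ \text{ for the trend}.$$
These functions satisfy assumption 2 of Theorem 7.1 with constant $2$. We take the levels given by that theorem.

The first alternative in (7.1) says that $\operatorname{dist}(x_i,x_j)>2\max(\delta_{\ell_i},\delta_{\ell_j})$, so the two caps are disjoint. The second gives $b(y_i,y_j)/7>14\max(r_{\ell_i},r_{\ell_j})$. By (5.1), the time set of a trend box lies in $[y-7r_\ell,y+7r_\ell]+\{0,\pm T\}$. The two time sets are then disjoint, for the trend as for the season. This proves condition 1 of Definition 5.2.

By a union bound, condition 2 fails with probability at most $Ck|\mathcal Z_J|m^{-5}\le C(kJ/m)^2$. ■

▶ **Remark 8.2.** Under assumption 3, the failure probability is $O((\log n)^{-4})$. By conditioning on the number of knots, the theorem also covers fields whose innovations are compound Poisson random measures with bounded normalized intensity. ◀

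▶ **Remark 8.3.** One may instead give all knots the same level $\ell$. A pair then violates (7.1) with probability at most $C/m$. By Theorem 6.3, the full grid $P_\ell\times\Theta_\ell$, which has at most $CmJ^4$ samples, succeeds with probability at least $1-Ck^2/m$. Full grids of $O(k^2\log^4k)$ samples therefore achieve any fixed probability of success below one. ◀

## 9 Full grids and elliptic operators

We finally show that the gain from $k^2$ to nearly $k$ is lost if the design is a full grid, or if the operator is isotropic.

▶ **Theorem 9.1.** Assume that:

1. The four operators are differential.
2. One component of the spline pair $(F_0,G_0)$ has $k\ge2$ independent uniform knots, in $\mathbb S^2\times[0,1]$ or in $\mathbb S^2\times\mathbb S^1$. The first $\lfloor k/2\rfloor$ amplitudes are positive and the others are negative.
3. The design is fixed, and uses at most $N$ distinct stations and $M$ distinct dates.

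Then, outside an event of probability at most
$$\Big(1+c\min\Big(k,\frac{k^2}{NM}\Big)\Big)^{-1},\tag{9.1}$$
the pair $(F_0,G_0)$ does not solve (1.2) with $\mathbf Y=\Phi(F_0,G_0)$, whatever $\alpha,\beta>0$.

Suppose instead that the operator of that component is $(\kappa^2-\Delta_{\mathbb S^2}-\partial_y^2)^q$, with $\kappa>0$ and an integer $q\ge2$. Then the same conclusion holds for every fixed design of $n$ samples, with $n$ in place of $NM$. ◀

**Proof of Theorem 9.1.**

**Step I: a certificate is necessary.** The optimal value of (1.2), as a function of $\mathbf Y$, is a norm on the finite-dimensional range of $\Phi$. Let $v$ be a supporting functional at $\Phi(F_0,G_0)$. Testing it on Dirac masses gives $|\Phi_t^*v|\le\alpha$ and $|\Phi_s^*v|\le\beta$. Let $\eta$ be $\Phi_t^*v/\alpha$ or $\Phi_s^*v/\beta$, according to the component considered. If $(F_0,G_0)$ is a solution, then (3.2) forces $\eta$ to equal the sign of the amplitude at each knot.

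**Step II: cells on which the sign cannot change.** The sphere contains $2N$ disjoint open caps of radius $cN^{-1/2}$, and at least $N$ of them contain no station. Likewise, among $2M$ disjoint open intervals of length $1/(2M)$, at least $M$ contain no date (no phase, for the season).

For every $y$, the function $\eta(\cdot,y)$ is bounded by $1$ and is annihilated by $\mathrm D_\bullet$ on each empty cap. After the cap is rescaled to unit size, this is a uniformly elliptic equation with uniformly smooth coefficients. The interior estimate gives $|\nabla_x\eta|\le C\sqrt N$ on the concentric cap of half the radius. In the same way, $|\partial_y\eta|\le CM$ on the middle half of each empty interval.

Shrinking the caps and intervals by a constant factor, we obtain $NM$ disjoint product cells on which $\eta$ oscillates by less than $2$. They depend only on the design and the operators, and each has probability $\pi_0=c/(NM)$. By Step I, recovery fails as soon as one cell contains two knots of opposite signs.

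In the elliptic case, start from $2n$ disjoint balls of radius $cn^{-1/3}$ in space-time. At least $n$ of them contain no sample. The interior estimate gives $n$ cells with the same property, each of probability $c/n$. The next step is then identical.

**Step III: a collision.** Let $U$ count the pairs of knots of opposite signs that share a cell. Then
$$\mathbb EU=\lfloor k/2\rfloor\lceil k/2\rceil\,NM\pi_0^2\ge ck^2/(NM).$$
Disjoint pairs contribute independent terms. Two pairs with one common knot are both counted with probability $NM\pi_0^3$. Hence $\operatorname{Var}U\le(1+k\pi_0)\,\mathbb EU$. Cantelli's inequality,
$$\mathbb P(U=0)\le\big(1+(\mathbb EU)^2/\operatorname{Var}U\big)^{-1},$$
now gives (9.1). ■

A full grid has $n=NM$ samples. For large $k$, it can thus succeed with probability $1/2$ only if $n\ge ck^2$, which matches Remark 8.3 up to logarithms. An arbitrary design has $N,M\le n$. For $n\ge k$, it therefore fails with probability at least $ck^2/n^2$, which matches Theorem 8.1 up to logarithms.

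▶ **Remark 9.2.** The assumption on the orders cannot be relaxed to include the order $2$. In space, the Green's function would be unbounded. In time, take $\mathrm L=\kappa^2-\partial_y^2$. Between two dates, the certificate of Step I satisfies $\partial_y^2\eta=\kappa^2\eta$, so $|\eta|$ has no positive local maximum there. A knot whose time is not a date (a phase, for the season) is then never recovered. ◀

## 10 Conclusions & Outlook

With a suitable design and suitable weights, the method of [Gui22] returns the true season and the true trend of a spline field with random knots. It needs only polylogarithmically many samples per knot, however many periods the record contains. Separability, which makes the operators easy to define and to compute with, also has an effect on sampling: it lets each knot be isolated in a box of its own shape. The following questions remain open.

1. We have not optimized the power $\log^8k$ or the constants. Is some logarithmic factor necessary?
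2. Our noise amplification and our threshold on $\alpha/\beta$ are polynomial in $n$. What are the best exponents?
3. Our design is structured. Does a nearly linear number of uniformly random samples suffice?
4. Theorem 9.1 uses the locality of differential operators. Does it hold for fractional orders?
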